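# Attainable copula coefficients: undecidability in dimension two and universality in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which finite arrays of Legendre coefficients belong to a copula. We first show that, from some fixed order onwards, no algorithm answers this question, even for bivariate copulas. Nor can an algorithm decide whether a plane algebraic curve supports a copula, so exact optimal transport between two uniform laws with a polynomial cost is undecidable. We then determine all the regions that linear forms in the coefficients of a trivariate copula can fill when finitely many other such forms are prescribed. With rational data, they are exactly the compact convex sets cut out by a computably enumerable list of inequalities. With real data, every compact convex set occurs, at an order depending only on its dimension. As an application, the sharp bounds on Spearman's rho under two rational constraints can be non-computable numbers.

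**Keywords.** Copula coefficients · Attainability · Moment problem · Optimal transport · Undecidability

## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_d)$ be a random vector with continuous marginal distribution functions $F_1,\dots,F_d$. Its copula $C$ is the distribution function of the uniform variables $U_j=F_j(X_j)$ (Sklar, 1959). Ngounou Bakam and Pommeret (2020) describe $C$ by its *copula coefficients*
$$\rho_{\mathbf m}(C)=\mathbb E\prod_{j=1}^d Q_{m_j}(U_j),\qquad \mathbf m\in\mathbb N^d,$$
where the $Q_m$ are the orthonormal Legendre polynomials on $[0,1]$. For $d=2$, the coefficient $\rho_{11}$ is Spearman's rho. Their estimators, like the models of Kallenberg (2008), keep a finite array of coefficients. The resulting expansion has uniform margins but may be negative. To use such an array as the parameter of a dependence model, one needs to know whether some copula has these coefficients.

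Questions of attainability have a long history. The full sequence of coefficients determines the copula (see Kossumov et al., 2026, for general bases), and McNeil, Nešlehová and Smith (2025) found the exact range of each single coefficient. Attainable Kendall matrices form a polytope (McNeil, Nešlehová and Smith, 2022). Every correlation matrix is a Spearman matrix up to dimension 9 (Devroye and Letac, 2015), but not from dimension 12 on (Wang, Wang and Wang, 2019). In the bivariate case, exact regions are known for Spearman's rho with Kendall's tau (Schreyer, Paulin and Trutschnig, 2017) and with the footrule (Ansari and Rockel, 2026). The closed sets that support a bivariate copula are characterized by an infinite family of inequalities (Strassen, 1965; see Côté and Wang, 2026). One might therefore expect a workable description of the attainable arrays, at least for two variables.

We prove that there is none. For two variables and a fixed order, attainability is as hard as the halting problem (Theorem 1). For three variables we characterize all the regions that constraints on the coefficients can produce (Theorem 2). It follows that every compact convex subset of $\mathbb R^p$ is a linear image of a face of one fixed set of attainable arrays (Theorem 3).

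The closest precedents come from other fields. De Loera and Onn (2006) represented every rational polytope by a three-way transportation problem, whose size grows with the polytope. We borrow their device for copying a variable; Theorem 2 reaches all effective convex sets with a construction of fixed size. Undecidability is known for inequalities between subgraph densities (Hatami and Norine, 2011), which are nonlinear in the underlying kernel, and for translation-invariant fields on $\mathbb Z^2$ (Wang and Navascués, 2018), which involve infinitely many variables. Our problem is linear and concerns two real variables. The idea of coding several integer unknowns in one real number goes back to Richardson (1968), although we need a different coding.

Section 2 defines the attainable sets. Section 3 states their elementary properties and the main theorems. Section 4 gives consequences for estimation and for sharp bounds, and Section 5 concludes. The Appendix contains the proofs.

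## 2 Construction of the attainable sets

We have $Q_m(x)=\sqrt{2m+1}\,L_m(2x-1)$, where $L_m$ is the classical Legendre polynomial. The *attainable set* of order $N$ is
$$\mathcal K_{d,N}=\big\{(\rho_{\mathbf m}(C))_{\mathbf m\in\{0,\dots,N\}^d}\ :\ C\text{ is a }d\text{-variate copula}\big\}.$$
No density is assumed. We call an array *rational* if all the numbers $\rho_{\mathbf m}/\prod_j\sqrt{2m_j+1}$ are rational. These numbers are related to the moments $\mathbb E\prod_jU_j^{m_j}$, $m_j\le N$, by an invertible rational matrix. We may therefore use the moments as coordinates.

For a polynomial $G$ write $\langle G,C\rangle=\int G\,dC$. If $G$ has degree at most $N$, this is a linear form on $\mathcal K_{d,N}$. Polynomials $G_1,\dots,G_p$ and $P_1,\dots,P_k$ define the *region*
$$\mathcal R(G\mid P)=\big\{(\langle G_1,C\rangle,\dots,\langle G_p,C\rangle)\ :\ \langle P_1,C\rangle=\dots=\langle P_k,C\rangle=0\big\}.$$
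A nonzero value is prescribed by subtracting a constant from $P_i$. The region is *rational* if all these polynomials have rational coefficients.

A compact convex set $S\subset\mathbb R^p$ is *effective* if it is the intersection of a computably enumerable family of half-spaces $\{\theta:a\cdot\theta\le b\}$, with $(a,b)\in\mathbb Z^{p+1}$. This means that a program, which may run forever, lists inequalities defining $S$. Every compact convex set whose support function can be computed to arbitrary accuracy is effective.

Finally, a *face* of a convex set is a convex subset that contains both ends of any segment of the set whose midpoint it contains.

## 3 Some properties of the attainable sets

### 3.1 Elementary properties

**Proposition 1.**

i) The set $\mathcal K_{d,N}$ is compact and convex.

ii) For each $n$ one can compute a rational polytope $\mathcal K^{(n)}\subset\mathcal K_{d,N}$ such that every point of $\mathcal K_{d,N}$ is within $dN/n$ of it, in the maximum norm on moments.

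iii) Every rational region is compact, convex and effective.

**Remark 1.** If the margins are left free, the moment arrays form the convex hull of a compact semialgebraic set. Membership is then decidable, by the theorems of Carathéodory and Tarski. The phenomena below are thus caused by the uniform margins.

### 3.2 The two-dimensional case

**Theorem 1.** There are an integer $N_0$ and an algorithm with the following property. Given a Turing machine $e$ and $N\ge N_0$, the algorithm returns a polynomial $P\in\mathbb Z[u,v]$ of degree at most $N_0/2$ and a rational bivariate array $\rho$ of order $N$, such that the following are equivalent:

i) the machine $e$ does not halt;

ii) there are uniform variables $U,V$ on $[0,1]$ with $P(U,V)=0$ almost surely;

iii) $\rho\in\mathcal K_{2,N}$.

The proof reads a copula as a flow. Each point of a source interval stands for a real number $y$. Its mass can be delivered when one of finitely many rational functions of $y$ is far from the integers. For large $y$, these functions are all near integers only if $y$ codes a solution of a given Diophantine equation.

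**Corollary 1.** Let $d\ge2$ and $N\ge N_0$.

i) No algorithm decides whether a rational array belongs to $\mathcal K_{d,N}$.

ii) The set $\mathcal K_{d,N}$ has no description by finitely many polynomial conditions with algebraic coefficients, even with auxiliary variables.

iii) No algorithm decides whether the transport cost $\min_C\langle G,C\rangle$ is zero, for $G\in\mathbb Z[u,v]$ of degree at most $N_0$.

By Proposition 1, a non-attainable rational array can always be recognized in finite time. The problem in i) is therefore exactly as hard as the halting problem.

### 3.3 The three-dimensional case

With a third variable, the restrictions in Proposition 1 iii) are the only ones.

**Theorem 2.** For every $p$ there is an integer $N(p)$ such that, for a nonempty set $S\subset\mathbb R^p$, the following are equivalent:

i) $S$ is compact, convex and effective;

ii) $S$ is a rational region for copulas of some dimension;

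iii) $S$ is a rational region $\mathcal R(G\mid P_1,P_2)$ for trivariate copulas, all the polynomials have degree at most $N(p)$, and the two constraints define a face of $\mathcal K_{3,N(p)}$.

The polynomials in iii) can be computed from a bound on $S$ and a program listing its defining half-spaces.

When real values may be prescribed, the condition of effectivity disappears.

**Theorem 3.** For every $p$ there are fixed rational trivariate polynomials $G_1,\dots,G_p,P_1,\dots,P_4$ such that every nonempty compact convex set $S\subset[-1,1]^p$ equals
$$\mathcal R\big(G\mid P_1,\ P_2,\ P_3-x,\ P_4-x^2\big)$$
for some $x\in[0,1]$. Moreover, every nonempty compact convex subset of $\mathbb R^p$ is a linear image of a face of $\mathcal K_{3,N(p+2)}$.

**Remark 2.** Taking a polygon with infinitely many vertices shows that $\mathcal K_{3,N}$ is not semialgebraic for large $N$, even with real coefficients. In particular, it has no semidefinite representation.

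## 4 Applications

### 4.1 Projection estimators

Suppose that an array has been estimated, shrunk or elicited, and that its expansion $\sum_{\mathbf m}\rho_{\mathbf m}\prod_jQ_{m_j}(u_j)$ takes negative values. A natural repair is to replace it by a copula with the same coefficients. By Corollary 1, no procedure valid for all rational arrays can tell whether this is possible. If the coefficients may move by any positive tolerance, Proposition 1 ii) reduces the search to a linear program. A general repair method must therefore allow such a tolerance.

### 4.2 Sharp bounds under partial information

In risk management one often bounds a measure of dependence given the values of others. Here even approximate computation can be impossible.

**Corollary 2.** Consider trivariate copulas and rational polynomials, with feasible constraints.

i) The sharp bounds $\max\{\langle G,C\rangle:\langle P_i,C\rangle=0\text{ for all }i\}$ are exactly the finite limits of computable non-increasing sequences of rationals.

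ii) No algorithm approximates this bound within $1/3$, even if the degrees are at most $N(1)$ and the bound is known to be $0$ or $1$.

iii) There are two constraints under which the smallest and largest values of Spearman's rho of $(U_1,U_2)$ are both non-computable numbers.

## 5 Conclusion

Copula coefficients are easy to estimate, but their set of possible values is undecidable for two variables and universal for three. Exact descriptions of the kind known for classical rank correlations cannot extend to all orders.

The orders $N_0$ and $N(p)$ produced by our proofs are very large, and we have not estimated them. The constructions use singular copulas on the boundary of the attainable set, so they do not affect the consistency of projection estimators. Two questions remain open: the smallest order at which undecidability begins, and whether Theorem 2 holds for bivariate copulas.

## References

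Ansari, J. and Rockel, M. (2026). The exact Spearman rho–footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation. arXiv:2608.20176.

Côté, B. and Wang, R. (2026). The upper copula capacity. arXiv:2611.25237.

De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17, 806–821.

Devroye, L. and Letac, G. (2015). Copulas with prescribed correlation matrix. In *Séminaire de Probabilités XLVII*. Springer.

Grząślewicz, R. (1981). A universal convex set in Euclidean space. *Colloq. Math.* 45, 41–44.

Hatami, H. and Norine, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.* 24, 547–565.

Kallenberg, W. C. M. (2008). Modelling dependence. *Insurance Math. Econom.* 42, 127–146.

Kossumov, A. et al. (2026). Characterization of copulas by basis coefficients. arXiv:2612.13516.

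Kreĭn, M. G. and Nudel'man, A. A. (1977). *The Markov Moment Problem and Extremal Problems*. AMS.

Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.

McNeil, A. J., Nešlehová, J. G. and Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. *J. Multivariate Anal.* 191, 105033.

McNeil, A. J., Nešlehová, J. G. and Smith, A. D. (2025). Measures and models of non-monotonic dependence. arXiv:2512.10828.

Metropolis, N. and Rota, G.-C. (1983). Witt vectors and the algebra of necklaces. *Adv. Math.* 50, 95–125.

Ngounou Bakam, Y. I. and Pommeret, D. (2020). Nonparametric estimation of copulas and copula densities by orthogonal projections. arXiv:2010.15351.

Richardson, D. (1968). Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 514–520.

Salomaa, A. and Soittola, M. (1978). *Automata-Theoretic Aspects of Formal Power Series*. Springer.

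Schreyer, M., Paulin, R. and Trutschnig, W. (2017). On the exact region determined by Kendall's τ and Spearman's ρ. *J. R. Stat. Soc. B* 79, 613–633.

Sklar, A. (1959). Fonctions de répartition à n dimensions et leurs marges. *Publ. Inst. Statist. Univ. Paris* 8, 229–231.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Wang, B., Wang, R. and Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. *Statist. Probab. Lett.* 151, 67–72.

Wang, Z. and Navascués, M. (2018). Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. *Proc. R. Soc. A* 474.

## APPENDIX: Proofs

We write $\|x\|$ for the distance from a real number $x$ to the nearest integer, $|A|$ for Lebesgue measure, and $\mathbb N=\{0,1,\dots\}$. Two classical results are used.

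**(M)** (Davis, Putnam, Robinson and Matiyasevich; see Matiyasevich, 1993.) For every computably enumerable $A\subset\mathbb N^k$ there is an integer polynomial $U$ such that $a\in A$ if and only if $U(a,x)=0$ for some $x\in\mathbb N^l$. Applying this to a universal set, one can compute $U$ from a program listing $A$, with $l$ and a bound on the degree depending only on $k$.

**(T)** (Tarski, 1951.) The truth of a first-order statement about real numbers, built from polynomial conditions with algebraic coefficients, is decidable.

We start with two lemmas.

**Lemma 1.** From a Turing machine $e$ one can compute finitely many $f_i\in\mathbb Q[t,t^{-1}]$ tending to $+\infty$ with $t$, exponents $\kappa_i\in\{4/5,8/5,12/5\}$, and a number $t_0$, such that:

i) if some real $t\ge t_0$ satisfies $\|f_i(t)\|<t^{-\kappa_i}$ for all $i$, then $e$ halts;

ii) if $e$ halts, then $\|f_i(t)\|=o(t^{-\kappa_i})$ for all $i$ along some sequence $t\to\infty$.

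The number of the $f_i$ and the powers of $t$ occurring in them are bounded independently of $e$.

*Proof.* By (M) and the four squares theorem, $e$ halts if and only if a fixed polynomial equation with parameter $e$ has an integer solution. Naming intermediate results by new unknowns gives equations of the forms $x_a+x_b=x_c$, $x_ax_b=x_c$ and $x_a=\text{constant}$. Add an unknown whose square is required to be $1$, and multiply every linear term by it. Solvability is unchanged, because $x$ may be replaced by $-x$. Thus $e$ halts if and only if
$$q_l(x):=\sum_{1\le a\le b\le n}\alpha_{lab}\,x_ax_b=\beta_l\quad\text{for all }l\tag{1}$$
has a solution in $\mathbb Z^n$. The $q_l$ are fixed nonzero integer forms, and only the integers $\beta_l$ depend on $e$.

Let $\mathcal P=\{3,3^2,\dots,3^n\}$ and $J=2\cdot3^n+2$. The numbers $j_{ab}=3^a+3^b$, $a\le b$, are distinct. Neither $j_{ab}$ nor $j_{ab}+1$ lies in $\mathcal P$. Define the necklace polynomials $M_k$ by $t^j=\sum_{k\mid j}kM_k(t)$ (see Metropolis and Rota, 1983). The functions $f_i$ are:

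- $M_j(t)$ for $1\le j\le J$, with exponent $4/5$;
- $t^j$ for $1\le j<J$, $j\notin\mathcal P$, with exponent $8/5$;
- for each $l$, with exponent $12/5$ and the sign that makes the leading coefficient positive,
$$\pm J!\Big(\sum_{a\le b}(1+\delta_{ab})\,\alpha_{lab}\,\frac{t^{j_{ab}}}{j_{ab}}+\frac{\beta_l}{t^2}\Big),\tag{2}$$
where $\delta_{ab}$ is the Kronecker symbol.

Given $t$ and integers $B_1,\dots,B_J$, put $A_j=\sum_{k\mid j}kB_k$ and
$$\eta_j=\frac{t^j-A_j}{j}=\frac1j\sum_{k\mid j}k\big(M_k(t)-B_k\big),\qquad \sum_{j\ge0}h_jz^j=\exp\sum_{j=1}^J\eta_jz^j.\tag{3}$$
Taking logarithms shows that
$$(1-tz)\sum_jh_jz^j\equiv\prod_{k\le J}(1-z^k)^{B_k}\pmod{z^{J+1}}.\tag{4}$$
Hence $c_j:=th_j-h_{j+1}$ is an integer for $1\le j<J$. If $h_1,\dots,h_J$ are $O(\delta)$ with $\delta\le1$, the series of the logarithm gives
$$\eta_j=h_j-\tfrac12\sum_{0<i<j}h_ih_{j-i}+O(\delta^3).\tag{5}$$
Also, (2) is congruent modulo $1$ to
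$$\pm J!\Big(\sum_{a\le b}(1+\delta_{ab})\,\alpha_{lab}\,\eta_{j_{ab}}+\beta_l t^{-2}\Big).\tag{6}$$

*Proof of i).* Let $t$ be large and satisfy all the inequalities. Take for $B_k$ the integer nearest to $M_k(t)$. Then $\eta_j$ and $h_j$ are $O(t^{-4/5})$ for $1\le j\le J$. Therefore, for $1\le j<J$,
$$c_j=O(t^{1/5}),\qquad h_j=c_j/t+O(t^{-9/5}).$$

Let $j<J$ with $j\notin\mathcal P$. Since $A_j$ is the integer nearest to $t^j$, we have $\eta_j=O(t^{-8/5})$. By (5), $h_j=O(t^{-8/5})$. The integer $c_j$ is then $O(t^{-3/5})$, so it vanishes.

Put $x_a=c_{3^a}$. For $j=j_{ab}$ we have $c_j=c_{j+1}=0$, so $h_j=h_{j+2}/t^2=O(t^{-14/5})$. Now (5) gives
$$(1+\delta_{ab})\,\eta_{j_{ab}}=-x_ax_b\,t^{-2}+O(t^{-12/5}).\tag{7}$$
Thus (6) equals $\pm J!\,(\beta_l-q_l(x))\,t^{-2}+O(t^{-12/5})$. This is $O(t^{-8/5})$, so its absolute value is the distance from (2) to the integers. It follows that the integer $\beta_l-q_l(x)$ is $O(t^{-2/5})$, and so $x$ solves (1). All the implied constants are computable from (1), which gives $t_0$.

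*Proof of ii).* Let $x$ solve (1). Put $c_{3^a}=x_a$, and $c_j=0$ for all other $j\ge1$. For each large integer $m$, the equation $t=m+\sum_jc_jt^{-j}$ has a root in $(m-1,m+1)$. Put $h_0=1$ and $h_j=\sum_{i\ge j}c_it^{j-i-1}$ for $j\ge1$. Then
$$(1-tz)\sum_jh_jz^j=1-mz-\sum_{j\ge1}c_jz^{j+1}.$$
Every integer power series with constant term $1$ equals $\prod_k(1-z^k)^{B_k}$ for integers $B_k$, which are found successively. With these $B_k$, (4) shows that our $h_1,\dots,h_J$ are those of (3).

We have $h_j=c_j/t+O(t^{-2})$ and $h_{j_{ab}}=O(t^{-3})$. By (5), $\eta_j=O(t^{-1})$ for all $j\le J$, and hence $M_k(t)-B_k=O(t^{-1})$. Also $\eta_j=O(t^{-2})$ for $j\notin\mathcal P$. Finally (7) holds with error $O(t^{-3})$, so (6) is $O(t^{-3})$. ∎

**Lemma 2.** From $e$ one can compute a finite set $\mathcal G\subset\mathbb Q(y)$ and an integer $y_1\ge3$ with the properties below. Call a real $y$ *blocked* if $\|g(y)\|<1/4$ for all $g\in\mathcal G$.

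i) Each $g\in\mathcal G$ has a pole at $-1$ and no other pole in $\mathbb C\setminus\{0\}$. For $y\ge y_1$ we have $1\le g(y)\le y^D$ and $g'(y)\ge1$.

ii) If $e$ does not halt, no $y\ge y_1$ is blocked. If $e$ halts, there are arbitrarily large blocked $y$.

iii) If $y\ge y_1$ is blocked, so is $-y$.

The integer $D$, the cardinality $r$ of $\mathcal G$ and the degrees of its members are bounded independently of $e$.

*Proof.* Take the functions
$$g(y)=f_i(y^{10})\pm\big(\tfrac14-(y+1)^{-10\kappa_i}\big).$$
Property i) holds for a computable $y_1$, which we also take larger than $t_0$. For $0<\delta<1/4$, the two inequalities $\|f\pm(\frac14-\delta)\|<\frac14$ together are equivalent to $\|f\|<\delta$. So $y\ge3$ is blocked if and only if $\|f_i(y^{10})\|<(y+1)^{-10\kappa_i}$ for all $i$, and Lemma 1 gives ii). The exponents $10\kappa_i$ are even. The condition for $-y$ therefore has the larger bounds $(y-1)^{-10\kappa_i}<1/4$, which gives iii). ∎

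### Proof of Proposition 1

Copulas form a weakly compact convex set, which gives i).

For ii), consider the copulas with constant density on each of the $n^d$ cubes of side $1/n$. Their cell masses form a rational polytope, whose image is $\mathcal K^{(n)}$. Every copula has the same cell masses as one of them, and each monomial concerned varies by at most $dN/n$ on a cell.

For iii), compactness and convexity follow from i). The strict inequality $a\cdot\theta<b$ holds on the region if and only if $\mathcal K_{d,N}$ misses the rational polyhedron defined by the constraints and by $\langle a\cdot G,C\rangle\ge b$. This happens if and only if, for some $n$, the distance from $\mathcal K^{(n)}$ to that polyhedron exceeds $dN/n$. Each such test is a linear program, so these pairs $(a,b)$ can be listed. By separation, their half-spaces intersect in the region. ∎

### Proof of Theorem 1

Take $\mathcal G,r,D,y_1$ from Lemma 2, and put
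$$y_0=y_1+3,\qquad K=4D,\qquad s=\frac1{2000\,rK},\qquad \sigma(y)=\frac{-s}{1+y^K},\qquad \chi(Y)=\frac{Y^2}{1+Y^2}.$$
The function $\sigma$ increases from $-s$ to $0$ on $[0,\infty)$. A *plan* is a measure on $[-s,3]\times[0,3+s]$ whose margins are Lebesgue measures. Up to a rational affine change of each variable and a normalization, plans are copulas. We may therefore work with plans and their moments.

**Step 1: the curve.** The *lens* over an interval $[a,b]$ is the real curve
$$(v-1-x)^2=x^3(1-x)^3,\qquad x=\frac{u-a}{b-a}.$$
It consists of the two branches $v=1+x\pm(x(1-x))^{3/2}$, $0\le x\le1$. The derivative of $(x(1-x))^{3/2}$ is at most $3/8$ in absolute value. So each branch maps $[a,b]$ onto $[1,2]$ with slope at least $1/(2(b-a))$.

The *forward curves* are:

- the entry curves $\{(\sigma(y),\chi(g(y)))\}$ for $g\in\mathcal G$, with $y$ real and not a pole;
- the step curve $\{(\chi(Y),\chi(Y-1)):Y\in\mathbb R\}$;
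- the exit lens, over $[\chi(1/4),\chi(3/4)]$;
- the bypass lens, over $[\sigma(0),\sigma(y_0)]$.

On each forward curve, each coordinate stays in one of $[-s,0]$, $[0,1]$ and $[1,2]$. Write $z^*=z+3+s$, $z^*=z+2$ and $z^*=z$ in these three cases. The *return curves* are the images of the forward curves under $(u,v)\mapsto(v^*,u^*)$. Their first coordinates are at least $1$. Let $Z$ be the union of the forward curves, the return curves and the diagonal $v=u$.

We claim that each of these curves is, up to finitely many added points, the real zero set of a computable rational polynomial of bounded degree. This is clear for the lenses and the diagonal. For an entry curve or the step curve, elimination gives a polynomial whose complex zeros are the images of complex parameters, plus finitely many points. It remains to see that only finitely many non-real parameters give real points.

For the step curve, a real point forces $Y^2$ and $(Y-1)^2$ to be real, so $Y$ is real. For an entry curve, suppose that a non-real $y$ gives a real point. Then $\bar y$ gives the same point. Hence $\bar y=\zeta y$ with $\zeta^K=1$, $\zeta\ne1$, and $g(\zeta y)^2=g(y)^2$. This last equation has finitely many solutions, because only its right side has a pole at $-1$. The claim follows, and it passes to the return curves by an affine map.

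Let $P$ be the product of these polynomials. Its real zero set is $Z$ together with a finite set, which has no mass under any plan. Its degree is bounded independently of $e$, and this defines $N_0$. Denominators can be cleared after rescaling.

**Step 2: ii) implies i).** Suppose that $e$ halts. The set $E$ of blocked $y>y_0$ is open and nonempty. Let
$$T=\{\chi(Y):\|Y\|<1/4\}\subset[0,1).$$
Since $\chi(Y)$ determines $Y$ up to sign, $\chi(Y)\in T$ if and only if $\|Y\|<1/4$.

Let $(u,v)\in Z$ lie in the rectangle. If $u=\sigma(y)$ with $y\in E$, the point lies on an entry curve with parameter $y$ or $-y$. Both are blocked, so $v\in T$. If $u\in T$, the point lies on the diagonal or on the step curve, so again $v\in T$. A plan concentrated on $Z$ would therefore give
$$|\sigma(E)|+|T|\le|T|,$$
which is false.

**Step 3: plans from routes.** We define routes from $\sigma(y)$ to $\sigma(y)^*$. The *direct route* is available when $0\le y\le y_0$. It is
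$$\sigma(y)\to z\to\sigma(y)^*,$$
where $(\sigma(y),z)$ lies on the bypass lens. For $g\in\mathcal G$ and $n\in\mathbb N$, the *route $(g,n)$* is available when $y\ge y_1$ and $g(y)-n\in[1/4,3/4]$. With $Y=g(y)$, it is
$$\sigma(y)\to\chi(Y)\to\chi(Y-1)\to\dots\to\chi(Y-n)\to z\to\chi(Y-n)^*\to\dots\to\chi(Y)^*\to\sigma(y)^*,$$
where $(\chi(Y-n),z)$ lies on the exit lens. In both cases each branch of the lens is used with probability $1/2$. Every arrow $u\to v$ is a point $(u,v)$ of $Z$.

Suppose that $e$ does not halt. By Lemma 2, every $y\ge0$ has an available route. Choose one measurably, possibly at random, and give $y$ the measure $d\sigma(y)$. Let $\nu$ be the resulting measure that counts arrows. Let $\lambda$ be the measure that counts the vertices other than the first and the last. The margins of $\nu$ are
$$\mathrm{Leb}_{[-s,0]}+\lambda\qquad\text{and}\qquad\lambda+\mathrm{Leb}_{[3,3+s]}.$$

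We show that $\lambda\le\mathrm{Leb}_{[0,3]}$ for every such choice. We have $\sigma'(y)\le sKy^{-K-1}$. By Lemma 2 i), the image under $g$ of $d\sigma$ on $[y_1,\infty)$ has density at most $sKY^{-4}$. The forward visits to a parameter $Y\ge1/4$ thus have density at most
$$rsK\sum_{k\ge0}(Y+k)^{-4}\le5\,rsK\,Y^{-3}.$$
For $Y\ge1/4$ we also have $\chi'(Y)=2\chi(Y)^2Y^{-3}\ge Y^{-3}/145$. So $\lambda$ has density at most $725\,rsK$ on $[0,1]$, and likewise on $[2,3]$. By the slope bound for the lenses, its density on $[1,2]$ is at most $1450\,rsK+2s<1$.

Adding to $\nu$ the measure $\mathrm{Leb}_{[0,3]}-\lambda$, placed on the diagonal, gives a plan $\mu$ concentrated on $Z$.

**Step 4: the rational array.** The moments of $\mu$ need not be rational. We now adjust them, by a computation that does not require knowing whether $e$ halts.

Let $\mathbf m(u,v)=(u^iv^j)_{0\le i,j\le N}$. The *cost* of a route is the sum of $\mathbf m(u,v)$ over its arrows, minus the sum of $\mathbf m(z,z)$ over its intermediate vertices, averaged over the two branches of the lens. The plans of Step 3 satisfy
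$$\int\mathbf m\,d\mu=\int_0^3\mathbf m(z,z)\,dz+\int_0^\infty(\text{mean cost at }y)\,d\sigma(y).\tag{8}$$

Averaging over the branches removes the square root. The direct route therefore has cost $\mathbf b(\sigma(y))$, where $\mathbf b$ is a vector of rational polynomials. The route $(g,n)$ has cost
$$\mathbf a_g(y)+\sum_{k=0}^{n-1}\mathbf d(g(y)-k)+\mathbf t(g(y)-n).\tag{9}$$
Here $\mathbf a_g$ collects the first and last arrows and the vertices $\chi(g(y))$ and $\chi(g(y))^*$. The vector $\mathbf d(Y)$ collects the arrow $\chi(Y)\to\chi(Y-1)$, its return arrow, and the vertices $\chi(Y-1)$ and $\chi(Y-1)^*$. The vector $\mathbf t$ collects the two middle arrows and the vertex $z$. All three are rational functions over $\mathbb Q$, bounded on the real line.

Let $\Delta_{g,n}(y)$ be (9) minus $\mathbf b(\sigma(y))$. We use this formula for all $y\ge y_1$, whether or not the routes are available. Put $n_g=\lceil g(y_1)\rceil$. Since $g(y_0)\ge g(y_1)+3$, each of the routes $(g,n_g)$ and $(g,n_g+1)$ is available on a subinterval of $[y_1,y_0]$. Let $W$ be the real span of the values of all the functions $\Delta_{g,n_g}$ and $\Delta_{g,n_g+1}$.

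The values of a rational vector function span the same space on every interval, namely the span of the coefficient vectors obtained after clearing denominators. Hence $W$ has a computable rational basis. Moreover,
$$\Delta_{g,n+1}(y)-\Delta_{g,n}(y)=\boldsymbol\omega(g(y)-n),\qquad\boldsymbol\omega(Y)=\mathbf d(Y)+\mathbf t(Y-1)-\mathbf t(Y).$$
Taking $n=n_g$ shows that $\boldsymbol\omega$ has values in $W$ on an interval, hence everywhere. By induction, **every** $\Delta_{g,n}$ has its values in $W$.

Fix an order on $\mathcal G$. As a reference choice, use the direct route for $y\le y_0$, and the first available route for unblocked $y>y_0$. Let $w_0\in W$ be the integral of the corresponding $\Delta_{g,n}(y)\,d\sigma(y)$ over the unblocked $y>y_0$.

The vector $w_0$ can be computed to any accuracy. On a bounded interval the chosen route changes only at finitely many computable algebraic points. The tail is controlled by $\Delta_{g,n}(y)=O(y^D)$ for available routes and $\sigma'(y)=O(y^{-4D-1})$, with computable constants.

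Let $q=\dim W$. Choose intervals $I_1,\dots,I_q\subset[y_1,y_0]$ with rational endpoints, and a route $(g,n)$ available throughout each, so that the vectors $w_l=\int_{I_l}\Delta_{g,n}\,d\sigma$ form a basis of $W$. They exist, because a linear form that annihilates all such integrals annihilates $W$. A search finds them, since linear independence of computable vectors can be confirmed in finite time.

The vector $r_0=\int_0^3\mathbf m(z,z)\,dz+\int_{-s}^0\mathbf b(u)\,du$ is rational. The points
$$r_0+w_0+\sum_{l=1}^q\theta_lw_l,\qquad0<\theta_l<\frac1{q+1},\tag{10}$$
form a nonempty open subset of the rational affine space $r_0+W$. The coordinates $\theta_l$ of a rational point of this space are computable. A search therefore finds a rational point $\mathbf r$ of the form (10). Let $\rho$ be the corresponding array.

Suppose that $e$ does not halt. Start from the reference choice and, for each $l$, divert a fraction $\theta_l$ of the mass on $I_l$ to the selected route. By Step 3 and (8), this gives a plan with moments $\mathbf r$. Thus i) implies iii).

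Finally, let $\Lambda$ be the linear form with $\Lambda(\mathbf m)=P^2$. It annihilates $\mathbf m(z,z)$ and the cost of every available route. It therefore annihilates the polynomial $\mathbf b$ and the space $W$, so $\Lambda(\mathbf r)=0$. A plan with moments $\mathbf r$ is thus concentrated on $\{P=0\}$, and iii) implies ii). ∎

### Proof of Corollary 1

For $d>2$, complete a bivariate array with zeros. The result is attainable if and only if the bivariate array is, as one sees by adding independent coordinates. So i) follows from Theorem 1. Part ii) follows from i) and (T). For iii), take $G=P^2$. ∎

### Proof of Theorem 2

Clearly iii) implies ii), and ii) implies i) by Proposition 1. Assume i). After a rational rescaling, $S\subset[-1,1]^p$.

**Step 1: a polynomial test for $S$.** For $n\in\mathbb N^k$ put $a_l(n)=n_{2l-1}-n_{2l}$, $1\le l\le p$, and $b(n)=n_{2p+1}-n_{2p+2}$. By (M), there is an integer polynomial $U$ such that the listed pairs $(a,b)$ are exactly the pairs $(a(n),b(n))$ with $U(n)=0$. The number $k$ and a bound on the degree of $U$ depend only on $p$. Put
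$$F_\theta=U^2\Big(b^2+\sum_la_l^2\Big)+b-\sum_l\theta_la_l.$$
At a zero of $U$, the inequality $F_\theta(n)\ge0$ is one of the listed inequalities. At any other $n\in\mathbb N^k$ it holds for all $\theta\in[-1,1]^p$. Therefore
$$\theta\in S\iff F_\theta(n)\ge0\ \text{ for all }n\in\mathbb N^k.\tag{11}$$

Identify polynomials in $n$, up to a fixed bound on the degree of $F_\theta$, with their coefficient vectors. The shifts $n_i\mapsto n_i+1$ are commuting integer matrices $T_i$, and $F(n)$ is the constant coefficient of $T_1^{n_1}\cdots T_k^{n_k}F$. This device is standard for rational series (Salomaa and Soittola, 1978). Let the integer $R\ge1$ bound the operator norms of the $T_i$ for the maximum norm. Choose a rational $\varepsilon\in(0,1/4]$ such that all coefficients of $\varepsilon F_\theta$ lie in $[-1/4,1/4]$ for $\theta\in[-1,1]^p$.

**Step 2: a linear system for functions.** For $0\le i\le k$, let $s_i(z)=(i+z)/(k+1)$. Let $S_if$ be the density of the image of $f(z)\,dz$ under $s_i$.

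The unknowns are measurable functions on $[0,1]$: scalars $\varphi_1,\dots,\varphi_p,\psi$ and coefficient vectors $\Psi,\Phi$. All their components must take values in $[-1/2,1/2]$. Writing $\Phi_0$ for the constant coefficient of $\Phi$, we require almost everywhere
$$\Psi+\sum_l\varphi_la_l=\varepsilon F_0,\qquad R(k+1)\Phi-R\,S_0\Psi-\sum_{i=1}^kS_iT_i\Phi=0,\qquad\Phi_0+\psi=\tfrac12.\tag{12}$$
The left sides depend only on $p$.

Put $\theta(z)=\varphi(z)/\varepsilon$. The first two equations say that $\Phi(s_0z)=\Psi(z)=\varepsilon F_{\theta(z)}$ and $\Phi(s_iz)=T_i\Phi(z)/R$ for $i\ge1$. So, for all $i_1,\dots,i_m\ge1$,
$$\Phi(s_{i_1}\cdots s_{i_m}s_0z)=\varepsilon R^{-m}\,T_{i_1}\cdots T_{i_m}F_{\theta(z)}.\tag{13}$$
The third equation forces $\Phi_0\ge0$. By (11), every solution has $\theta(z)\in S$ almost everywhere.

Conversely, let $\theta\in S$ be constant. The intervals $s_{i_1}\cdots s_{i_m}s_0([0,1])$ partition $[0,1]$ up to a null set, so (13) defines $\Phi$. Its components are at most $1/4$ in absolute value, and $\Phi_0\ge0$. This gives a solution of (12).

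**Step 3: the system as a condition on margins.** Repeating terms, write each scalar equation $e$ of (12) as
$$\sum_{o\in e}\epsilon_oS_ox_o=c_e.$$
Each *term* $o$ has a sign $\epsilon_o=\pm1$, a scalar unknown $x_o$, and a map $s_o\in\{\mathrm{id},s_0,\dots,s_k\}$ with operator $S_o$.

Double each equation. Then add cancelling pairs of terms until it has $n_e\ge4$ terms and contains $S_0,\dots,S_k$ equally often. This gives
$$\sum_{o\in e}S_o1=n_e,\qquad|c_e|<n_e/2.\tag{14}$$
For each unknown $x$, also add the *dummy* equation $x-x=0$, which satisfies (14) with $n_e=2$.

Number all the terms $1,\dots,M$ so that those of each unknown are consecutive, beginning and ending with its two dummy terms. Each unknown has at least three terms, and $M$ depends only on $p$. Let $o'$ be the term following $o$ cyclically among those of the same unknown.

We work with measures on $[0,M]^3$ having Lebesgue margins, which are rescaled copulas. Partition the third axis into intervals $J_e^\pm$ of lengths $n_e/2\pm c_e$. Let $\gamma_e^\pm:[0,1]\to J_e^\pm$ be the affine bijection that decreases if $e$ is a dummy equation and increases otherwise. For each term $o\in e$, define two segments, with $z\in[0,1]$:
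$$\ell_o^+(z)=\big(o-1+z,\ M-o+z,\ \gamma_e^{\epsilon_o}(s_oz)\big),$$
$$\ell_o^-(z)=\big(o'-1+z,\ M-o+z,\ \gamma_e^{-\epsilon_o}(s_oz)\big).$$

These segments lie on distinct lines. Indeed, $u_1-u_2+M+1$ equals $2o$ on $\ell_o^+$ and $o+o'$ on $\ell_o^-$. For an unknown with terms $i,\dots,j$, these values lie in $[2i,2j]$. The only coincidence is between $\ell_j^-$ and a segment of a term $o$ with $i<o<j$. The third coordinate decreases on the former and increases on the latter.

Consider a measure on the segments, with densities $\xi_o^\pm(z)\ge0$. Any measure on them with Lebesgue margins has this form. Its first two margins are Lebesgue measures if and only if
$$\xi_o^++\xi_o^-=1\qquad\text{and}\qquad\xi_{o'}^++\xi_o^-=1\qquad\text{for all }o.$$
This means that $\xi_o^\pm=\frac12\pm x_o$, with one function valued in $[-1/2,1/2]$ for each unknown. This copying by cycles is the device of De Loera and Onn (2006).

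In the parametrization $\gamma_e^\pm$, the third margin on $J_e^\pm$ then has density
$$\sum_{o\in e}S_o\big(\tfrac12\pm\epsilon_ox_o\big)=\frac{n_e}2\pm\sum_{o\in e}\epsilon_oS_ox_o.$$
Lebesgue measure on $J_e^\pm$ has density $n_e/2\pm c_e$ in the same parametrization. Hence **the measures with Lebesgue margins on the segments correspond exactly to the solutions of (12).**

**Step 4: two polynomial constraints.** Parametrize the line through each segment $\ell$ by its second coordinate, as $(\alpha_\ell(u_2),u_2,\beta_\ell(u_2))$. Put
$$D_\ell(u)=(u_1-\alpha_\ell(u_2))^2+(u_3-\beta_\ell(u_2))^2,\qquad P_1=\prod_\ell D_\ell.$$
The integral of $P_1$ is nonnegative. It vanishes exactly when the measure is concentrated on the lines.

On the line through $\ell$, the product $\prod_{\ell'\ne\ell}D_{\ell'}$ is a nonzero nonnegative polynomial $h_\ell(u_2)$. Let $h=\prod_\ell h_\ell$. The polynomial
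$$E_\ell(u)=\prod_{\ell'\ne\ell}D_{\ell'}(u)\,h_{\ell'}(u_2)$$
equals $h(u_2)$ on that line and vanishes on the other lines.

To pass from lines to segments, we use the extremal argument of the Markov moment problem (Kreĭn and Nudel'man, 1977). Let $q_o(w)=(w-M+o)(M-o+1-w)$, which is positive exactly on $(M-o,M-o+1)$. Put
$$H(u)=\sum_oq_o(u_2)\big(E_{\ell_o^+}(u)+E_{\ell_o^-}(u)\big).$$
On the lines, within the cube, $H(u)\le h(u_2)\max_oq_o(u_2)$. Apart from finitely many points, equality holds exactly on the segments. The right side depends only on $u_2$. Its integral is therefore the same rational number $\Gamma$ for every measure with Lebesgue margins.

Let $P_2=\Gamma/M-H$. Under the first constraint, the integral of $P_2$ is nonnegative, and it vanishes exactly when the measure is concentrated on the segments. The two constraints thus define a face of a face, which is a face.

It remains to read off $\theta$. For each $l$, choose a term $o(l)$ of the unknown $\varphi_l$, and put $\omega(z)=\prod_lh(M-o(l)+z)$. This polynomial is nonzero and nonnegative. The polynomial
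$$\big(E_{\ell^+_{o(l)}}(u)-E_{\ell^-_{o(l)}}(u)\big)\prod_{l'\ne l}h\big(u_2+o(l)-o(l')\big)$$
has integral $2\varepsilon\int_0^1\theta_l\,\omega\,dz$. After rescaling the cube, a rational multiple $G_l$ of it satisfies
$$\langle G_l,C\rangle=\frac{\int_0^1\theta_l(z)\,\omega(z)\,dz}{\int_0^1\omega(z)\,dz}.$$
The vector of these averages lies in $S$, because $S$ is closed and convex. Constant functions $\theta$ give every point of $S$. Hence $\mathcal R(G\mid P_1,P_2)=S$. The degrees depend only on $M$ and $p$, and every step is algorithmic. ∎

### Proof of Theorem 3

We use an effective version of the universal convex set of Grząślewicz (1981). List all the half-spaces $\Pi_1,\Pi_2,\dots$ of $\mathbb R^p$ with integer coefficients. For a point $x=\sum_i2\omega_i3^{-i}$ of the Cantor set, with $\omega_i\in\{0,1\}$, put
$$S_x=[-1,1]^p\cap\bigcap_{i:\,\omega_i=1}\Pi_i.$$
Every nonempty compact convex subset of $[-1,1]^p$ is some $S_x$.

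Let $X$ be the set of all $(\theta,x,x^2)$ with $x$ in the Cantor set and $\theta\in S_x$. Using only the first $n$ digits and the $n$-th stage of the Cantor set gives compact semialgebraic sets $X_n$ decreasing to $X$. A strict linear inequality holds on $X$ if and only if it holds on some $X_n$. By (T), those with integer coefficients can be listed. So the convex hull of $X$ is effective.

By Theorem 2, this convex hull equals $\mathcal R(G_1,\dots,G_p,P_3,P_4\mid P_1,P_2)$ for suitable rational polynomials. Fix $x$ in the Cantor set. The affine function $(\theta,y,w)\mapsto w-2xy+x^2$ is nonnegative on $X$, and vanishes there exactly on $S_x\times\{(x,x^2)\}$. This set is therefore a face of the convex hull, and it is also the section at $(x,x^2)$. This proves the first assertion.

Its preimage in the face defined by $P_1$ and $P_2$ is a face of $\mathcal K_{3,N(p+2)}$. A rescaling gives the second assertion. ∎

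### Proof of Corollary 2

The right endpoint of a nonempty effective interval is the infimum of a computably enumerable set of rationals. Every such finite infimum is the right endpoint of an effective interval. So i) follows from Theorem 2.

For ii), list the inequalities $0\le\theta\le1$, and add $\theta\le0$ if the machine $e$ halts. The polynomials of Theorem 2 are computable from $e$. The sharp upper bound is $0$ if $e$ halts and $1$ otherwise.

For iii), take $p=1$ and $S=[-\alpha,\alpha]$, where $\alpha=1-\sum_{e\text{ halts}}4^{-e-1}$. This interval is effective, and $\alpha$ is not computable. Use the construction in the proof of Theorem 2. If an unknown $x$ has $n_x$ terms, then summing over them gives
$$\sum_o(o-o')(M-o+z)=-\binom{n_x}2.$$
For a measure $\mu$ on the segments with Lebesgue margins, it follows that
$$\int u_1u_2\,d\mu=\text{a rational constant}-\sum_x\binom{n_x}2\int_0^1x(z)\,dz.$$

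Now integrate (12). The operators $S_i$ preserve integrals, and the matrix $R(k+1)I-\sum_iT_i$ is invertible by the choice of $R$. So the mean of each unknown is a rational affine function of $\bar\theta=\int_0^1\theta(z)\,dz$. Spearman's rho of $(U_1,U_2)$ therefore equals $r_0+r_1\bar\theta$ for some rationals $r_0,r_1$.

If $r_1=0$, add one more cancelling pair $\varphi_1-\varphi_1$ to a non-dummy equation and repeat the construction. This increases $n_{\varphi_1}$ and leaves the other $n_x$ unchanged, so the new slope is nonzero. Since $\bar\theta$ ranges over $S$, the sharp bounds are $r_0\pm|r_1|\alpha$. Neither is computable. ∎
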